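\documentclass[12pt,reqno,oneside]{amsart}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[a4paper,margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,mathtools}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\setlist[enumerate]{label=\textup{(\roman*)}}

\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cW}{\mathcal W}
\newcommand{\one}{\mathbf 1}
\newcommand{\E}{\mathbb E}
\newcommand{\VC}{\operatorname{VCdim}}
\newcommand{\BVC}{\operatorname{BVCdim}}
\newcommand{\er}{\operatorname{er}}
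\newcommand{\dom}{\operatorname{dom}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\WO}{\mathrm{WO}}
\newcommand{\addN}{\operatorname{add}(\mathcal N)}
\newcommand{\bS}{\boldsymbol\Sigma^0}
\newcommand{\bP}{\boldsymbol\Pi^0}
\newcommand{\bD}{\boldsymbol\Delta^0}
\newcommand{\res}{\mathbin{\upharpoonright}}
\newcommand{\eps}{\varepsilon}

\title[Borel VC Dimension and Borel Learning Rules]
{Borel VC Dimension Characterizes PAC Learnability by Borel Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{Primary 68Q32, 03E15; Secondary 28A05, 03E17}
\keywords{PAC learning, VC dimension, measurability, Borel learning rule, sample compression, partial concept class}

\begin{document}

\begin{abstract}
The fundamental theorem of statistical learning is proved under regularity hypotheses on the concept class, and Campos, Fernandes, and Rodrigues recently showed in ZFC that these cannot simply be dropped. We find the exact condition under which a class can be learned by a Borel rule. An arbitrary class of subsets of a Polish space has a Borel probably approximately correct (PAC) rule, not necessarily proper, if and only if for some $d$ a Borel function assigns to any $d+1$ points a labeling that the class omits. The least such $d$ replaces the Vapnik--Chervonenkis (VC) dimension in the optimal realizable and agnostic sample complexities of Borel rules. The condition forces the class into a well-behaved class of universally measurable sets of finite VC dimension. Up to such an enlargement, the hypothesis of Blumer, Ehrenfeucht, Haussler, and Warmuth is therefore necessary for Borel learnability. On the other hand, Borel learnability is captured neither by sample compression nor by empirical risk minimization over a VC class. We construct a class of pairwise disjoint finite sets, with $d=1$, that has no Borel compression scheme of bounded size and for which the outputs of every Borel PAC rule have infinite VC dimension. All results are proved in ZFC.
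\end{abstract}

\maketitle

\section{Introduction}

According to the fundamental theorem of statistical learning, a concept class is learnable exactly when its Vapnik--Chervonenkis (VC) dimension is finite. On an uncountable domain the theorem carries a regularity hypothesis. The usual ones are that the class is well-behaved \cite{BEHW} or image admissible Suslin \cite{Dudley}. Other sufficient conditions are studied in \cite{KW,Gupta}, and \cite{HS} places the measurability assumption on a given empirical risk minimizer instead of the class.

Some hypothesis is needed. Under the Continuum Hypothesis, a consistent rule for a class of Borel sets of VC dimension one can fail to be PAC \cite{DD,BEHW}. Campos, Fernandes, and Rodrigues \cite{CFR} obtained such an example in ZFC, leaving open whether a different rule learns their class. In the other direction, Pestov \cite{Pestov} proved from Martin's Axiom that every class of universally measurable sets of finite VC dimension has a PAC rule. His rule searches a well-ordering of the class, and its prediction need not be a measurable function of the sample and the test point.

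These results do not say which regularity is required for a measurable learner to exist. We answer this question for Borel rules, with no assumption on the class or on its members. A class has VC dimension at most $d$ when any $d+1$ points have a labeling that no concept realizes. Its \emph{Borel VC dimension}, $\BVC$, is the least $d$ for which such a labeling can be chosen as a Borel function of the points. Learning rules are allowed to be improper.

\begin{theorem}\label{thm:main}
For every nonempty class $\cC$ of subsets of a Polish space, the following are equivalent.
\begin{enumerate}
\item $\BVC(\cC)<\infty$.
\item Some Borel rule is PAC for $\cC$ under finitely supported measures.
\item The concepts are universally measurable and some Borel rule is PAC for $\cC$.
\item The concepts are universally measurable and some Borel rule is agnostically PAC for $\cC$.
\item The concepts are universally measurable and $\cC$ has Borel uniform convergence.
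\end{enumerate}
If $d=\BVC(\cC)<\infty$ and $|\cC|\geq3$, then for $\eps,\delta$ below an absolute constant the optimal realizable and agnostic sample complexities of Borel rules are, respectively,
\[
\Theta\Bigl(\frac{d+\log(1/\delta)}{\eps}\Bigr)
\qquad\text{and}\qquad
\Theta\Bigl(\frac{d+\log(1/\delta)}{\eps^2}\Bigr).
\]
\end{theorem}

For image admissible Suslin classes $\BVC=\VC$, so the classical statement is a special case. In general, the regularity that is usually assumed now becomes a conclusion.

\begin{theorem}\label{thm:regular}
Suppose that some Borel rule is PAC for $\cC$. Then:
\begin{enumerate}
\item every proper consistent rule for $\cC$, measurable or not, is PAC;
\item $\cC$ is contained in a well-behaved class of universally measurable sets of VC dimension at most $\BVC(\cC)$;
\item the Borel members of $\cC$ have bounded Borel rank.
\end{enumerate}
For \textup{(i)}, a universally measurable PAC rule suffices.
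\end{theorem}

Thus a single bad consistent rule excludes all measurable PAC rules. We deduce that the class of \cite{CFR} is PAC learnable, but by no universally measurable rule (Corollary~\ref{cor:tower}).

The Borel VC dimension is modeled on the effective VC dimension, which characterizes computable learning on $\mathbb N$ by work of Sterkenburg \cite{Sterkenburg} and of Delle Rose, Kozachinskiy, Rojas, and Steifer \cite{DKRS}. In that setting, every learnable class can be learned by computable empirical risk minimization over a larger class of finite VC dimension \cite[Theorem~3 and its proof]{DKRS}. This suggests that a Borel learnable class should just be a subclass of an image admissible Suslin VC class. Likewise, the theorem of Moran and Yehudayoff \cite{MY} suggests that it should have a Borel compression scheme of bounded size. Both expectations are false.

\begin{theorem}\label{thm:separation}
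There is a class $\cC$ of pairwise disjoint finite subsets of $[0,1]$ with $\BVC(\cC)=1$ such that:
\begin{enumerate}
\item every class with analytic traces that contains $\cC$, and in particular every image admissible Suslin one, has infinite VC dimension;
\item every Borel compression scheme for $\cC$ has size at least $(\log m)^{1-o(1)}$ along an infinite sequence of sample sizes $m$;
\item for every Borel PAC rule for $\cC$ and all large $n$, the hypotheses returned on realizable $n$-samples form a class of infinite VC dimension.
\end{enumerate}
\end{theorem}

Size $O(\log m)$ is attainable, so (ii) is nearly optimal. Behavior of this kind was discovered for partial concept classes by Alon, Hanneke, Holzman, and Moran \cite{AHHM}, and Pabbaraju \cite{Pabbaraju} carried the compression bound over to multiclass learning. For total binary classes it is impossible when measurability is ignored. The main step of our proof, Lemma~\ref{lem:transfer}, shows that a Borel procedure which handles a suitable total class must also handle a prescribed partial one.

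\section{Preliminaries}

Throughout, $X$ is a nonempty Polish space, $Z=X\times\{0,1\}$, and $[n]=\{1,\dots,n\}$. A \emph{concept class} is any nonempty $\cC\subseteq\mathcal P(X)$. A \emph{measure} is a Borel probability measure, identified with its completion, and $M(X)$ is the Polish space of measures on $X$. A set is \emph{universally measurable} if it is measurable for every measure. Such sets form a $\sigma$-algebra that contains the analytic sets, and they are preserved by Borel preimages. Our reference for descriptive set theory is \cite{Kechris}.

For $C\subseteq X$ and $s=(x_1,\dots,x_n)\in X^n$, write
\[
C[s]=(\one_C(x_i))_{i\leq n},\qquad
S_C(s)=((x_i,\one_C(x_i)))_{i\leq n},\qquad
\nu_s(C)=\frac1n\sum_{i\leq n}\one_C(x_i).
\]
The labeled samples $S_C(s)$ with $C\in\cC$ are called \emph{realizable}. If $\tau$ is a sequence of indices, $s\circ\tau$ is the corresponding sequence of entries of $s$. By Sauer's lemma, a class of VC dimension at most $d$ has at most $(n+1)^d$ patterns $C[s]$ on each $s\in X^n$.

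\begin{definition}
A \emph{learning rule} is a sequence of maps $L_n:Z^n\to\mathcal P(X)$ whose values are universally measurable sets. It is \emph{Borel}, or \emph{universally measurable}, if each set $\{(\sigma,x):x\in L_n(\sigma)\}$ is. It is \emph{proper} if its values lie in $\cC$, and \emph{consistent} if $L_n(\sigma)$ agrees with $\sigma$ whenever $\sigma$ is realizable.
\end{definition}

\begin{definition}
Let $\cC$ consist of universally measurable sets. Each condition below is required for all $\eps,\delta>0$ and all $n$ beyond a bound depending on $\eps,\delta$. A rule $L$ is \emph{PAC} for $\cC$ if
\begin{equation}\label{eq:pac}
(\mu^{\otimes n})^*\{s:\mu(L_n(S_C(s))\mathbin\triangle C)>\eps\}\leq\delta
\end{equation}
for all $C\in\cC$ and $\mu\in M(X)$. It is \emph{agnostically PAC} if
\begin{equation}\label{eq:agnostic}
(D^{\otimes n})^*\Bigl\{\sigma:\er_D(L_n(\sigma))>\inf_{C\in\cC}\er_D(C)+\eps\Bigr\}\leq\delta
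\end{equation}
for all $D\in M(Z)$, where $\er_D(H)=D\{(x,y):\one_H(x)\neq y\}$. The class has \emph{Borel uniform convergence} if there is a Borel set $B\subseteq M(X)\times X^n$ such that, for every $\mu$, we have $\mu^{\otimes n}(B_\mu)\leq\delta$ and $|\nu_s(C)-\mu(C)|\leq\eps$ for all $s\notin B_\mu$ and $C\in\cC$.
\end{definition}

For finitely supported $\mu$, condition \eqref{eq:pac} makes sense for arbitrary concepts. This is the meaning of Theorem~\ref{thm:main}(ii). The sample complexities in that theorem are the least $n$ at which some Borel rule satisfies \eqref{eq:pac} for all $C,\mu$, respectively \eqref{eq:agnostic} for all $D$.

\begin{definition}
A \emph{witness of order $d$} for $\cC$ is a map $w:X^{d+1}\to\{0,1\}^{d+1}$ such that $C[x]\neq w(x)$ for all $C\in\cC$ and $x\in X^{d+1}$. The \emph{Borel VC dimension} $\BVC(\cC)$ is the least order of a Borel witness, or $\infty$ if there is none.
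\end{definition}

The least order of an arbitrary witness is $\VC(\cC)$. We say that $\cC$ has \emph{analytic traces} if the realizable $n$-samples form an analytic set for each $n$. This holds if $\cC$ is \emph{image admissible Suslin}, that is, if $\cC=\{R_a:a\in A\}$ for a Polish space $Y$, a Borel set $R\subseteq Y\times X$, and an analytic set $A\subseteq Y$.

\begin{example}
If $\cC$ has analytic traces, then $\BVC(\cC)=\VC(\cC)$. Indeed, let $d=\VC(\cC)<\infty$. The analytic sets $A_p=\{x\in X^{d+1}:\exists C\in\cC\ C[x]=p\}$ have empty intersection. By Novikov's separation theorem \cite[28.5]{Kechris}, so do some Borel sets $B_p\supseteq A_p$. Let $w(x)$ be the first $p$ with $x\notin B_p$.

In general the gap is arbitrary. For $k\geq1$, partition $2^\omega$ into Bernstein sets $T_P$, $P\subseteq[k]$, and take the concepts $\{t\}\times P$ with $t\in T_P$ on $2^\omega\times[k]$. They are pairwise disjoint, so $\VC=1$. Among $k+1$ points, two coincide or two have different first coordinates, which gives a Borel witness of order $k$. A Borel map $w$ on $k$-tuples takes a constant value $\one_P$ at $((t,i))_{i\leq k}$ for an uncountable Borel set of $t$, and this set meets $T_P$. Hence $\BVC=k$.
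\end{example}

\begin{definition}[{\cite[p.~953]{BEHW}}]
A class $\cH$ of universally measurable sets is \emph{well-behaved} if the following two sets are measurable for the completed powers of $\mu$, for every Borel $A\subseteq X$, $\mu\in M(X)$, $\eps>0$, and $n\geq1$. The first consists of the $s\in X^n$ such that some $H\in\cH$ has $\mu(H\mathbin\triangle A)>\eps$ and $H[s]=A[s]$. The second consists of the $(s,s')\in X^{2n}$ for which some such $H$ also has $\nu_{s'}(H\mathbin\triangle A)\geq\eps/2$.
\end{definition}

In \cite{BEHW} the members of $\cH$ are Borel; we allow them to be universally measurable.

\begin{definition}
A \emph{Borel compression scheme of size $\kappa(m)$} for $\cC$ assigns a set $\rho(\tau,\beta)\subseteq X$ to each labeled sample $\tau$ and finite binary string $\beta$, so that the relation $x\in\rho(\tau,\beta)$ is Borel and the following holds. Every realizable sample $\sigma$ of length at most $m$ agrees with some $\rho(\tau,\beta)$, where $\tau$ is a sequence of entries of $\sigma$ and $|\tau|+|\beta|\leq\kappa(m)$.
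\end{definition}

The choice of $(\tau,\beta)$ need not be measurable. Measurability of the individual sets $\rho(\tau,\beta)$ was studied in \cite{Kalajdzievski}. Finally, we need the classical lower bounds on a finite domain.

\begin{theorem}[{\cite[Theorems~5.2 and~5.3]{AB}}]\label{thm:lower}
There is $c_0\in(0,1/6)$ such that the following hold for all $\eps,\delta\in(0,c_0)$ and every map $R:([k]\times\{0,1\})^n\to\mathcal P([k])$.
\begin{enumerate}
\item If $n<c_0(k-1)/\eps$, then $R$ violates \eqref{eq:pac} for some target $P\subseteq[k]$ and some measure on $[k]$.
\item If $n<c_0\max\{k,\log(1/\delta)\}/\eps^2$, then there are $P\subseteq[k]$ and a measure $D$ on $[k]\times\{0,1\}$ such that $\er_D(R(\sigma))>\er_D(P)+\eps$ with probability greater than $\delta$.
\end{enumerate}
\end{theorem}

\section{Proof of Theorem~\ref{thm:main}}

We first extract a witness from a rule. The idea is that of Sterkenburg's computable no-free-lunch argument \cite{Sterkenburg}.

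\begin{lemma}\label{lem:witness}
Let $\eps,\delta\in(0,c_0)$ and let $L$ be a Borel rule. If $L_n$ satisfies \eqref{eq:pac} for all $C\in\cC$ and all finitely supported $\mu$, then $\cC$ has a Borel witness of order at most $1+n\eps/c_0$. If $L_n$ satisfies \eqref{eq:agnostic} for all finitely supported $D$, then it has one of order at most $n\eps^2/c_0$. The same holds with ``universally measurable'' in place of ``Borel''.
\end{lemma}

\begin{proof}
Let $k=\lfloor n\eps/c_0\rfloor+2$ in the first case and $k=\lfloor n\eps^2/c_0\rfloor+1$ in the second. For each of the finitely many maps $R$ in Theorem~\ref{thm:lower}, fix a set $P(R)$ given by the relevant part of that theorem.

Suppose that $x\in X^k$ has distinct entries. Identifying $x_i$ with $i$ and restricting both the samples and the outputs of $L_n$ to these points gives a map $R_x$. Each condition $i\in R_x(\tau)$ defines a continuous preimage of $\{(\sigma,x'):x'\in L_n(\sigma)\}$, so $x\mapsto R_x$ is as measurable as $L$ is. Put $w(x)=\one_{P(R_x)}$. If some $C\in\cC$ had $C[x]=w(x)$, then the measure of Theorem~\ref{thm:lower}, moved to the points $x_i$, would contradict the hypothesis.

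If $x$ has a repeated entry, take the first pair $i<j$ with $x_i=x_j$, and put $w(x)=\one_{\{i\}}$.
\end{proof}

For the next four lemmas, fix a universally measurable witness $w$ of order $d$ for $\cC$. The word \emph{measurable} will mean Borel if $w$ is Borel, and universally measurable otherwise. Let
\[
\cW=\{H\subseteq X: H[x]\neq w(x)\text{ for all }x\in X^{d+1}\}.
\]
Then $\cC\subseteq\cW$ and $\VC(\cW)\leq d$. For $x\in X^n$, let $V(x)$ be the set of $y\in\{0,1\}^n$ such that $y_i=y_j$ whenever $x_i=x_j$, and
\[
y\circ\tau\neq w(x\circ\tau)\qquad\text{for all }\tau\in[n]^{d+1}.
\]
The set $V(x)$ contains $H[x]$ for every $H\in\cW$, and it has VC dimension at most $d$. The finite-valued map $x\mapsto V(x)$ is measurable and commutes with permutations of the coordinates. It will stand in for the trace of $\cC$, which may depend nonmeasurably on $x$.

\begin{lemma}\label{lem:um}
Every $H\in\cW$ is universally measurable.
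\end{lemma}

\begin{proof}
Suppose that $H$ is not $\mu$-measurable, and write $H^1=H$, $H^0=X\setminus H$. Borel measurable envelopes of $H^0$ and $H^1$ intersect in a set of positive measure. Let $\nu$ be the normalized restriction of $\mu$ to that set. Then $\nu^*(H^0)=\nu^*(H^1)=1$. Choose $p$ with $\nu^{\otimes(d+1)}(w^{-1}(p))>0$. A finite product of sets of outer measure one has outer measure one (\cite[254L]{Fremlin}; compare \cite[Lemma~3.3]{CFR}). Hence $\prod_iH^{p_i}$ meets $w^{-1}(p)$. A point $x$ of the intersection satisfies $H[x]=w(x)$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:uc}
For $n\geq2/\eps^2$ there is $B\subseteq M(X)\times X^n$, Borel if $w$ is, such that for every $\mu$,
\[
\mu^{\otimes n}(B_\mu)\leq4(2n+1)^de^{-n\eps^2/8},
\]
and $|\nu_s(H)-\mu(H)|\leq\eps$ for all $s\notin B_\mu$ and $H\in\cW$.
\end{lemma}

\begin{proof}
We run the usual symmetrization argument on $V$. Let $J$ be the measurable set of all $(s,s')\in X^n\times X^n$ such that some $y\in V(s^\frown s')$ has $|\sum_{i\leq n}(y_i-y_{n+i})|>n\eps/2$. Fix $(s,s')$ and interchange each pair $s_i,s_i'$ independently with probability $1/2$. By Sauer's lemma and Hoeffding's inequality, the result lies in $J$ with probability at most $2(2n+1)^de^{-n\eps^2/8}$. This number therefore bounds $\mu^{\otimes2n}(J)$.

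Let $B=\{(\mu,s):\mu^{\otimes n}(J_s)\geq1/2\}$, which is Borel if $J$ is \cite[17.25]{Kechris}. Fubini's theorem gives the bound on $\mu^{\otimes n}(B_\mu)$. If $H\in\cW$ and $|\nu_s(H)-\mu(H)|>\eps$, then $J_s$ contains every $s'$ with $|\nu_{s'}(H)-\mu(H)|\leq\eps/2$. By Chebyshev's inequality these $s'$ have measure at least $1/2$, so $s\in B_\mu$.
\end{proof}

We have no measurable way of choosing a member of $\cW$ that fits a sample, so we predict one label at a time. The next two lemmas use known methods: the one-inclusion graph \cite{HLW}, Cover's predictor \cite{Cover}, the forward and backward martingales of \cite{ACSZ,DKY}, and a validated threshold as in \cite{HS}. See also \cite{Zou} for the agnostic rate for partial classes. We give the proofs because we need the resulting rules to be measurable. Below, $z^{-i}$ denotes $z$ without its $i$th entry.

\begin{lemma}\label{lem:loo}
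For each $t\geq1$ there are measurable $f_t,g_t:Z^{t-1}\times X\to[0,1]$, symmetric in their first $t-1$ arguments, such that for every $z=((x_i,y_i))_{i\leq t}$,
\begin{align}
\sum_{i\leq t}|f_t(z^{-i},x_i)-y_i|&\leq d&&\text{if }y\in V(x),\label{eq:loo1}\\
\sum_{i\leq t}|g_t(z^{-i},x_i)-y_i|&\leq\|y-v\|_1+K\sqrt{dt}&&\text{for all }v\in V(x).\label{eq:loo2}
\end{align}
Here $K$ is an absolute constant.
\end{lemma}

\begin{proof}
Let $V\subseteq\{0,1\}^t$ be nonempty, of VC dimension at most $d$. For each of the two bounds, we first find numbers $q_i(V,y)\in[0,1]$, not depending on $y_i$, such that $\sum_i|q_i(V,y)-y_i|$ obeys that bound.

For \eqref{eq:loo1}, orient the subgraph of the cube induced on $V$ so that all out-degrees are at most $d$, as is possible by \cite{HLW}. If exactly one completion of $y^{-i}$ lies in $V$, let $q_i$ be its $i$th coordinate. If both do, use the head of the edge joining them. Otherwise let $q_i=0$. For $y\in V$, the sum is the out-degree of $y$.

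For \eqref{eq:loo2}, let $\phi(y)=\min_{v\in V}\|y-v\|_1$, and let $\phi_i(y_1,\dots,y_i)$ be the average of $\phi$ over the remaining coordinates. Put
\[
q_i=\tfrac12+\tfrac12\bigl(\phi_i(y_1,\dots,y_{i-1},0)-\phi_i(y_1,\dots,y_{i-1},1)\bigr).
\]
As $\phi$ is $1$-Lipschitz, $q_i\in[0,1]$. For either value of $y_i$ we have $|q_i-y_i|=\frac12+\phi_i-\phi_{i-1}$, so the sum is $\phi(y)+t/2-\phi_0$. Now $t/2-\phi_0=\frac12\E\max_{v\in V}\sum_i\epsilon_i(2v_i-1)$ for independent random signs $\epsilon_i$. This is at most $K\sqrt{dt}$ by the chaining bound for VC classes \cite[Chapters~3 and~4]{DL}.

In both cases, average over the permutations $\pi$ of $[t]$:
\[
\bar q_i(V,y)=\frac1{t!}\sum_\pi q_{\pi^{-1}(i)}(V\circ\pi,y\circ\pi).
\]
Then $\bar q_i$ does not depend on $y_i$, the bound is preserved by convexity, and $\bar q_i(V\circ\pi,y\circ\pi)=\bar q_{\pi(i)}(V,y)$. Define $f_t$, respectively $g_t$, at $(z^{-t},x_t)$ to be $\bar q_t(V(x),y)$. This function is measurable and symmetric, and its value at $(z^{-i},x_i)$ is $\bar q_i(V(x),y)$.
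\end{proof}

\begin{lemma}\label{lem:rules}
There is a measurable rule satisfying \eqref{eq:pac} whenever $n\geq16(d+\log(1/\delta))/\eps$. There is also a measurable rule satisfying \eqref{eq:agnostic} whenever $n\geq K'(d+\log(2/\delta))/\eps^2$. Here $\eps,\delta\in(0,1)$ and $K'$ is an absolute constant.
\end{lemma}

\begin{proof}
Let $z_t=(x_t,y_t)$, $t\leq n$, be independent with law $D$. Let $T=\{t:n/2<t\leq n\}$, so that $|T|\geq n/2$ and $\sum_{t\in T}1/t\leq1$. Let $\cF_t$ be generated by $z_1,\dots,z_t$, and let $\cG_t$ consist of the events invariant under permutations of $z_1,\dots,z_t$. Add the null sets to both. The $\cF_t$ increase and the $\cG_t$ decrease. For $h=f$ or $h=g$, put
\[
\ell_t=|h_t(z_{<t},x_t)-y_t|,\qquad
r_t=\E(\ell_t\mid\cF_{t-1}),\qquad
\bar h(x)=\frac1{|T|}\sum_{t\in T}h_t(z_{<t},x).
\]
Then $\int|\bar h(x)-y|\,dD=|T|^{-1}\sum_{t\in T}r_t$. By symmetry, $\ell_t$ is $\cG_{t-1}$-measurable, and $t\,\E(\ell_t\mid\cG_t)$ is the left side of \eqref{eq:loo1} or \eqref{eq:loo2}.

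\emph{The realizable case.} Take $h=f$ and let $D$ be the law of $(x,\one_C(x))$, where $x\sim\mu$ and $C\in\cC$. Then $\E(\ell_t\mid\cG_t)\leq d/t$. On $[0,1]$ we have $e^u\leq1+2u$ and $e^{-u}\leq1-u/2$. Successive conditioning on the $\cG_t$, respectively on the $\cF_{t-1}$, gives
\[
\E\exp\Bigl(\sum_{t\in T}\ell_t\Bigr)\leq e^{2d},
\qquad
\E\exp\Bigl(\sum_{t\in T}(r_t/2-\ell_t)\Bigr)\leq1.
\]
By the Cauchy--Schwarz inequality, $\E\exp(\frac14\sum_{t\in T}r_t)\leq e^d$. So with probability at least $1-\delta$ we have $\sum_{t\in T}r_t\leq4(d+\log(1/\delta))$. Return $\{x:\bar f(x)\geq1/2\}$. On this event its risk is at most $2\int|\bar f(x)-y|\,dD\leq16(d+\log(1/\delta))/n$.

\emph{The agnostic case.} We use $2n$ examples, discarding one if the sample size is odd. Form $\bar g$ from the first $n$. Fix $C\in\cC$ with error within $1/n$ of the infimum, and let $u_t=\ell_t-|\one_C(x_t)-y_t|\in[-1,1]$. This variable is measurable for both $\cF_t$ and $\cG_{t-1}$, and
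\[
\E(u_t\mid\cF_{t-1})=r_t-\er_D(C),\qquad \E(u_t\mid\cG_t)\leq K\sqrt{d/t}.
\]
Apply Azuma's inequality to $\sum_{t\in T}u_t$ once along each filtration. With probability at least $1-\delta/2$,
\[
\int|\bar g(x)-y|\,dD\leq\er_D(C)+O\Bigl(\sqrt{(d+\log(2/\delta))/n}\Bigr).
\]
The indicators of the sets $H_j=\{\bar g>j/n\}$, $0\leq j<n$, average to within $1/n$ of $\bar g$. Hence some $\er_D(H_j)$ exceeds the left side by at most $1/n$. Return the first $H_j$ with the fewest errors on the last $n$ examples. Given the first $n$ examples, the $H_j$ form a fixed finite class of VC dimension at most one. So with probability at least $1-\delta/2$ this choice is within $O(\sqrt{\log(2/\delta)/n})$ of the best one \cite[Chapter~4]{AB}.

Both rules are built from finitely many evaluations of the functions $f_t$ or $g_t$, so they are measurable.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
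By Lemmas~\ref{lem:um}, \ref{lem:uc}, and~\ref{lem:rules}, (i) implies (iii), (iv), (v), and the upper bounds. Each of (iii) and (iv) implies (ii), and (ii) implies (i) by Lemma~\ref{lem:witness}.

Assume (v), and take $n$ and $B$ for $\eps=\delta=1/3$. For $x\in X^{2n}$ with distinct entries, let $\tau\in[2n]^n$ be the first sequence with $(\nu_x,x\circ\tau)\notin B$, and let $w(x)$ be the indicator of the range of $\tau$. A concept with $C[x]=w(x)$ would have $\nu_{x\circ\tau}(C)=1$ and $\nu_x(C)\leq1/2$, which is impossible. Treating repeated entries as in Lemma~\ref{lem:witness}, we obtain a Borel witness. Thus (i) holds.

Lemma~\ref{lem:witness} gives the lower bounds $c_0(d-1)/\eps$ and $c_0d/\eps^2$. For the dependence on $\delta$, fix $a\in X$. Since $|\cC|\geq3$, two concepts agree at $a$ and differ at some point $b$. Give $b$ mass $3\eps$ and $a$ the remaining mass. On the sample $(a,\dots,a)$ the rule misclassifies $b$ for one of the two targets. Hence \eqref{eq:pac} forces $(1-3\eps)^n\leq\delta$, and so $n\geq\log(1/\delta)/(6\eps)$. Theorem~\ref{thm:lower}(ii), applied to the single point $b$, shows that \eqref{eq:agnostic} forces $n\geq c_0\log(1/\delta)/\eps^2$.
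\end{proof}

\section{Proof of Theorem~\ref{thm:regular}}

The well-behaved class will be $\cW$. Lemma~\ref{lem:um} and the continuity argument below parallel Talagrand's theory of stable sets of functions \cite{Talagrand}.

\begin{proof}[Proof of Theorem~\ref{thm:regular}]
(i) Suppose that $\cC$ has a universally measurable PAC rule. By Lemma~\ref{lem:witness} it has a universally measurable witness $w$, of order $d$ say. For $A\in\cW$, the map $x\mapsto w(x)+A[x]\pmod 2$ is a universally measurable witness for $\{H\mathbin\triangle A:H\in\cW\}$. Applying Lemma~\ref{lem:uc} to it, we get for all $\mu$ and $n\geq2/\eps^2$
\begin{equation}\label{eq:net}
\begin{split}
(\mu^{\otimes n})^*\{s:\exists H\in\cW\ (H[s]=A[s]\text{ and }\mu(H\mathbin\triangle A)>\eps)\}\qquad\\
\leq4(2n+1)^de^{-n\eps^2/8}.
\end{split}
\end{equation}
The bound tends to zero and does not depend on $A$ or $\mu$. This proves (i).

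From now on let $w$ be a Borel witness of order $d=\BVC(\cC)$.

(ii) The class $\cW$ is closed in $\{0,1\}^X$, hence compact. By compactness, there is $H\in\cW$ with $H[x]=y$ if and only if
\[
\forall k\ \forall x'\in X^k\ \exists y'\in\{0,1\}^k\quad y^\frown y'\in V(x^\frown x').
\]
So the samples realizable by $\cW$ form a coanalytic set.

Fix $\mu$. Given $H_0\in\cW$ and $\eps>0$, take $n$ so large that the bound in \eqref{eq:net} is less than one. We obtain $s\in X^n$ such that every $H\in\cW$ with $H[s]=H_0[s]$ has $\mu(H\mathbin\triangle H_0)\leq\eps$. It follows that $H\mapsto\mu(H\mathbin\triangle A)$ is continuous on $\cW$ for every Borel set $A$. Therefore
\[
\mathcal U=\{H\in\cW:\mu(H\mathbin\triangle A)>\eps\}
\]
is open in $\cW$ and $\sigma$-compact. It is thus a countable union of basic sets $\{H\in\cW:H[s_j]=p_j\}$. For each $y\in\{0,1\}^m$, the set
\[
\{x\in X^m:\exists H\in\mathcal U\ H[x]=y\}
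=\bigcup_j\{x:\exists H\in\cW\ H[s_j{}^\frown x]=p_j{}^\frown y\}
\]
is then coanalytic. The two sets in the definition of well-behavedness are finite unions of intersections of such sets with Borel sets $\{x:A[x]=a\}$. Hence $\cW$ is well-behaved.

(iii) The space $X$ is a continuous bijective image of a closed subset of $\omega^\omega$ \cite[7.9]{Kechris}, and a Borel isomorphism preserves boundedness of ranks. So we may assume that $X$ is closed in $\omega^\omega$. Choose $\xi<\omega_1$ such that every set $w^{-1}(p)$ is $\bS_\xi$. We show that every Borel $C\in\cC$ is $\bD_{\xi+1}$.

Let $P=\{0,1\}^{d+1}$ and $Y=(2^\omega)^P$, and let $G\subseteq2^\omega\times Y$ be a universal $\bS_\xi$ set. For $u=(u_p)_{p\in P}\in Y$, let $a(u)$ be the first $p$ with $(u_p,u)\in G$, or the zero pattern if there is none. Each set $A_i=\{u:a(u)_i=1\}$ is $\bD_{\xi+1}$.

Suppose that $C\in\cC$ is Borel but not $\bD_{\xi+1}$. Then $C$ is not a continuous preimage of $Y\setminus A_i$. By Wadge's lemma \cite[21.14]{Kechris}, $A_i=\varphi_i^{-1}(C)$ for some continuous $\varphi_i:Y\to X$. Put $b(u)=w(\varphi_1(u),\dots,\varphi_{d+1}(u))$. Since $w$ is a witness, $b(u)\neq a(u)$ for all $u$. But each $b^{-1}(p)$ is $\bS_\xi$, so it equals a section $G_{u_p}$. For $u=(u_p)_p$ we get $a(u)=b(u)$, a contradiction.
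\end{proof}

Recall that $\addN$ is the least number of Lebesgue null sets whose union is not null. The class constructed in \cite{CFR} is $\{\varnothing,[0,1]\}\cup\{C_\alpha:\alpha<\addN\}$ for a certain increasing family of Borel sets $C_\alpha$.

\begin{corollary}\label{cor:tower}
The class of \cite{CFR} has a proper PAC rule, but no universally measurable PAC rule, proper or not. Moreover, $\addN$ is the least cardinality of a class of Borel sets of finite VC dimension with no universally measurable PAC rule.
\end{corollary}

\begin{proof}
By \cite[Theorem~1.1]{CFR}, the class has a proper consistent rule that is not PAC. So Theorem~\ref{thm:regular}(i) excludes universally measurable PAC rules.

A union of fewer than $\addN$ Borel sets is universally measurable. Hence, for a class of fewer than $\addN$ Borel sets with VC dimension at most $d$, the first omitted pattern is a universally measurable witness of order $d$. Lemma~\ref{lem:rules} then gives a universally measurable PAC rule.

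Finally, as in \cite{Pestov}, list the class of \cite{CFR} as $[0,1],\varnothing,C_0,C_1,\dots$ and return the first consistent concept, or $\varnothing$ if there is none. For a given target, the outputs lie in the initial segment ending at that target. This segment has fewer than $\addN$ members, so \eqref{eq:net} applies to it with $d=1$. Thus the rule is PAC.
\end{proof}

\begin{example}\label{ex:wo}
Well-behavedness and finite VC dimension do not give a Borel rule. Let $\WO$ be the complete coanalytic set of codes of well-orderings of $\omega$. The Borel sets $\WO_\alpha$ of codes of order type at most $\alpha$, for $\alpha<\omega_1$, form a chain. By the boundedness theorem, every analytic subset of $\WO$ lies in some $\WO_\alpha$. Hence for each measure some $\WO\setminus\WO_\alpha$ is null. Off this null set the class is countable, so it is well-behaved. Boundedness also shows that every Borel subset of $2^\omega$ is a continuous preimage of some $\WO_\alpha$. The ranks are therefore unbounded, and by Theorem~\ref{thm:regular}(iii) no Borel rule is PAC.
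\end{example}

\section{Proof of Theorem~\ref{thm:separation}}

We start from partial functions that need many total extensions, and make each of them total by deleting the points at which it is undefined. Whether a given point has been deleted will be a coanalytic question, which no Borel function of the remaining points can decide.

The finite ingredient is the construction of \cite{AHHM}, based on the following theorem.

\begin{theorem}[{\cite[Corollary~3]{BBGJK}}]\label{thm:ass}
There are finite graphs $G_j$ and integers $k_j\to\infty$ such that the edges of $G_j$ can be partitioned into $k_j$ complete bipartite graphs and $\log\chi(G_j)\geq(\log k_j)^{2-o(1)}$.
\end{theorem}

\begin{lemma}\label{lem:partial}
There are families $\cQ_j$ of partial functions from $[k_j]$ to $\{0,1\}$, and numbers $N_j$ with $\log N_j\geq(\log k_j)^{2-o(1)}$, such that:
\begin{enumerate}
\item the members of $\cQ_j$ have distinct nonempty domains;
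\item any two members disagree at no more than one point of their common domain;
\item a subset of $\{0,1\}^{k_j}$ containing an extension of every member has at least $N_j$ elements.
\end{enumerate}
\end{lemma}

\begin{proof}
Discard the isolated vertices of $G_j$, and let $(A_v^0,A_v^1)$, $v\in[k_j]$, be the sides of the bipartite graphs. For a vertex $g$, let $c_g(v)=b$ if $g\in A_v^b$, and leave it undefined otherwise. Then $c_g$ and $c_{g'}$ disagree at $v$ exactly when $gg'$ is an edge of the $v$th graph. This gives (ii). It also shows that assigning to each $g$ a total extension of $c_g$ is a proper coloring, so at least $\chi(G_j)$ extensions are needed.

As the cube has no triangles, (ii) implies that at most two distinct functions $c_g$ share a domain. Split these functions into two families satisfying (i). One of them satisfies (iii) with $N_j=\chi(G_j)/2$.
\end{proof}

We next construct pairs of disjoint sets that look alike to all sets of a given Borel rank. Related ideas occur in Steel's forcing \cite{Steel} and M\'atrai's Hurewicz tests \cite{Matrai}.

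A \emph{probe} of a Polish space $Y$ is a continuous injection $\pi:P\to Y$, where $P$ is a nonempty zero-dimensional Polish space. Countable products of probes are probes. For $\xi\geq1$, write $\pi\equiv_\xi\pi'$ if the same $\bS_\xi$ subsets of $Y$ have nonmeager preimage under $\pi$ and under $\pi'$. Equivalently, the same $\bP_\xi$ sets have comeager preimage. The relation $\equiv_0$ always holds.

Suppose that $\pi\equiv_\xi\pi'$, that $Q$ is Polish, and that $B\subseteq Q\times Y$ is $\bP_\xi$. Since each section $B_q$ is $\bP_\xi$, the Kuratowski--Ulam theorem \cite[8.41]{Kechris} gives
\begin{equation}\label{eq:swap}
(\id_Q\times\pi)^{-1}(B)\text{ is comeager}
\iff
(\id_Q\times\pi')^{-1}(B)\text{ is comeager}.
\end{equation}
In particular, replacing finitely many factors of a product of probes by $\equiv_\xi$-equivalent ones, one at a time, gives an $\equiv_\xi$-equivalent probe.

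\begin{lemma}\label{lem:tail}
Let $1\leq\xi<\omega_1$, let $\pi_k:P_k\to2^\omega$ and $\pi_k':P_k'\to2^\omega$ be probes for $k<\omega$, and put $\theta_m=\prod_{k<m}\pi_k\times\prod_{k\geq m}\pi_k'$.
\begin{enumerate}
\item Suppose that for each $\eta<\xi$ we have $\pi_k\equiv_\eta\pi_k'$ for all large $k$. If a $\bS_\xi$ set $B$ has nonmeager preimage under $\prod_k\pi_k$, then it has nonmeager preimage under some $\theta_m$.
\item If $\pi_k\equiv_\xi\pi_k'$ for all $k$, then $\prod_k\pi_k\equiv_\xi\prod_k\pi_k'$.
\end{enumerate}
\end{lemma}

\begin{proof}
We prove both parts by induction on $\xi$. Under the hypothesis of (ii), $\theta_m\equiv_\xi\prod_k\pi_k'$ by \eqref{eq:swap}. So (ii) follows from (i) for the same $\xi$ and symmetry.

For (i) with $\xi=1$, the open set $B$ contains a point of the range of $\prod_k\pi_k$. For some $m$, it contains all points with the same first $m$ coordinates. Then $\theta_m^{-1}(B)$ is open and nonempty, hence nonmeager.

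Let $\xi>1$. Then $B$ contains a $\bP_\eta$ set $B'$ with nonmeager preimage, for some $1\leq\eta<\xi$. This preimage is comeager in some set $Q\times\prod_{k\geq m}P_k$, where $Q\subseteq\prod_{k<m}P_k$ is open and nonempty. Increasing $m$, we may assume that $\pi_k\equiv_\eta\pi_k'$ for $k\geq m$. By (ii) for $\eta$, $\prod_{k\geq m}\pi_k\equiv_\eta\prod_{k\geq m}\pi_k'$. By \eqref{eq:swap}, $\theta_m^{-1}(B')$ is comeager in $Q\times\prod_{k\geq m}P_k'$.
\end{proof}

\begin{lemma}\label{lem:probes}
For every $\xi<\omega_1$ there are probes $\pi^0\equiv_\xi\pi^1$ of $2^\omega$ with disjoint ranges.
\end{lemma}

\begin{proof}
For $\xi=0$, take two distinct points. For $\xi\geq1$, choose $\xi_k<\xi$ such that each $\eta<\xi$ is at most $\xi_k$ for all large $k$. By induction, take $\pi_k^0\equiv_{\xi_k}\pi_k^1$ with disjoint ranges. The probes $\pi_\alpha=\prod_k\pi_k^{\alpha(k)}$, for $\alpha\in2^\omega$, have pairwise disjoint ranges in $(2^\omega)^\omega\cong2^\omega$.

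For $b\in\{0,1\}$, let $\pi^b$ be the union of the countably many $\pi_\alpha$ with $\alpha$ eventually equal to $b$, defined on the topological sum of their domains. These are probes with disjoint ranges. Suppose that a $\bS_\xi$ set has nonmeager preimage under $\pi^b$, hence under some summand $\pi_\alpha$. Apply Lemma~\ref{lem:tail}(i) to the probes $\pi_k^{\alpha(k)}$ and $\pi_k^{1-b}$. The resulting $\theta_m$ is a summand of $\pi^{1-b}$, so the preimage under $\pi^{1-b}$ is nonmeager too.
\end{proof}

We can now define the class. Fix a closed set $E\subseteq2^\omega\times(2^\omega\times\omega^\omega)$ such that every closed subset of $2^\omega\times\omega^\omega$ is a section $E_a$ \cite[22.3]{Kechris}. Let $X$ consist of all tuples
\[
(j,a,u,v,\zeta)\quad\text{with}\quad
j\in\omega,\ \ a\in2^\omega,\ \ u\in(2^\omega)^{k_j},\ \ v\in[k_j],\ \ (u_v,\zeta)\in E_a.
\]
This is an uncountable Polish space. We call $v$ the \emph{tag} of the point. The points with a given $(j,a,u)$ form a \emph{fiber}. A fiber has \emph{type} $c\in\cQ_j$ if the tag map is a bijection from the fiber onto $\dom c$. By Lemma~\ref{lem:partial}(i), a fiber has at most one type.

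Each fiber that has a type $c$ contributes one concept to $\cC$: the set of its points whose tag $v$ satisfies $c(v)=1$. These concepts are finite and pairwise disjoint.

\begin{lemma}\label{lem:transfer}
Fix $j$. For each $c\in\cQ_j$, let $B_c\subseteq X^{\dom c}$ be a Borel set containing every tuple $x$ such that $C[x]=c$ for some $C\in\cC$. Then there is $e\in X^{k_j}$ with $e\res\dom c\in B_c$ for all $c\in\cQ_j$.
\end{lemma}

\begin{proof}
Write $k=k_j$. Let $B_c'$ be the set of
\[
(a,u,(\zeta_v)_{v\in\dom c})\in2^\omega\times(2^\omega)^k\times(\omega^\omega)^{\dom c}
\]
such that the points $(j,a,u,v,\zeta_v)$, $v\in\dom c$, lie in $X$ and form a tuple in $B_c$. These finitely many sets are Borel, so all are $\bP_\xi$ for some $\xi\geq1$. Take probes $\pi^b:P^b\to2^\omega$ as in Lemma~\ref{lem:probes}. We may assume that $P^1$ is a closed subset of $\omega^\omega$ \cite[7.8]{Kechris}. Now choose $a$ with
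\[
E_a=\{(\pi^1(\zeta),\zeta):\zeta\in P^1\}.
\]

Fix $c\in\cQ_j$ and let $U=\dom c$. Consider the set $B_c''$ of all
\[
((\zeta_v)_{v\in U},(u_v)_{v\notin U})\in(P^1)^U\times(2^\omega)^{[k]\setminus U}
\]
such that $(a,u,(\zeta_v)_{v\in U})\in B_c'$, where $u_v=\pi^1(\zeta_v)$ for $v\in U$. It is a continuous preimage of $B_c'$, so it is $\bP_\xi$.

Suppose that $u_v$ lies in the range of $\pi^0$ for each $v\notin U$. Since the ranges are disjoint and $\pi^1$ is injective, the fiber $(j,a,u)$ consists exactly of the points $(j,a,u,v,\zeta_v)$ with $v\in U$. It has type $c$, so these points form a tuple in $B_c$. Thus the preimage of $B_c''$ under $\id\times(\pi^0)^{[k]\setminus U}$ is the whole space. By \eqref{eq:swap}, its preimage under $\id\times(\pi^1)^{[k]\setminus U}$ is comeager in $(P^1)^k$.

By the Baire category theorem, some $(\zeta_v)_{v\leq k}$ lies in these preimages for all $c\in\cQ_j$. Put $u=(\pi^1(\zeta_v))_{v\leq k}$ and $e_v=(j,a,u,v,\zeta_v)$.
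\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:separation}]
All the assertions are invariant under Borel isomorphism, so we may work on $X$ instead of $[0,1]$.

Define a Borel map $w$ on $X^2$ as follows. For points in different fibers, its value is $(1,1)$. For points with the same fiber and the same tag, it is $(0,1)$. For points in the same fiber $(j,a,u)$ with tags $v\neq v'$, it is the first of $(0,1)$ and $(1,0)$ that is not $(c(v),c(v'))$ for any $c\in\cQ_j$. Such a pattern exists by Lemma~\ref{lem:partial}(ii). Each concept lies in one fiber. On two points of a common fiber it therefore has pattern $(0,0)$, or else $(c(v),c(v'))$ where $c$ is the type of that fiber. So $w$ is a witness, and $\BVC(\cC)\leq1$. Equality follows from (i), which shows that $\cC$ has more than one member.

(i) Suppose that $\cH\supseteq\cC$ has analytic traces and VC dimension $d<\infty$. Choose $j$ with $(k_j+1)^d<N_j$. For $c\in\cQ_j$, let $A_c$ be the analytic set of $x\in X^{\dom c}$ such that $H[x]=c$ for some $H\in\cH$. By Sauer's lemma and Lemma~\ref{lem:partial}(iii),
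\begin{equation}\label{eq:empty}
\text{no }e\in X^{k_j}\text{ satisfies }e\res\dom c\in A_c\text{ for all }c\in\cQ_j.
\end{equation}
Hence each $A_c$ is disjoint from the analytic set
\[
\{e\res\dom c: e\in X^{k_j}\text{ and }e\res\dom c'\in A_{c'}\text{ for all }c'\neq c\}.
\]
By Lusin's separation theorem, we can enlarge $A_c$ to a Borel set while keeping \eqref{eq:empty}. Doing so for each $c$ in turn contradicts Lemma~\ref{lem:transfer}.

(ii) Let $\rho$ be a Borel scheme of size $\kappa$, and fix $j$. Let $B_c$ be the set of $x\in X^{\dom c}$ such that the sample $((x_v,c(v)))_{v\in\dom c}$ agrees with some $\rho(\tau,\beta)$, where $\tau$ is a sequence of its entries and $|\tau|+|\beta|\leq\kappa(k_j)$. The quantifier ranges over a finite set, so $B_c$ is Borel. Take $e$ from Lemma~\ref{lem:transfer}.

There are at most $(2k_j+3)^{\kappa(k_j)}$ pairs $(\tau,\beta)$ of total length at most $\kappa(k_j)$ whose points come from $e$. The patterns $\rho(\tau,\beta)[e]$ include an extension of every $c\in\cQ_j$. Therefore
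\[
\kappa(k_j)\geq\frac{\log N_j}{\log(2k_j+3)}\geq(\log k_j)^{1-o(1)}.
\]

(iii) We use the majority argument of Moran and Yehudayoff \cite{MY}. Let $L$ be a Borel rule, and let $L_n$ satisfy \eqref{eq:pac} with $\eps=\delta=1/3$. Let $\cH$ be the class of outputs of $L_n$ on realizable samples. If $\tau$ is a concatenation of $n$-samples $\tau_1,\dots,\tau_r$, let $\rho(\tau,\beta)$ be the set of points lying in more than half of the sets $L_n(\tau_i)$. For other $\tau$, let it be empty. This reconstruction is Borel.

Let $\sigma$ be a sample labeled by $C\in\cC$, and let $F$ be its set of points. For every measure on $F$, some $s\in F^n$ gives a hypothesis $L_n(S_C(s))$ of risk at most $1/3$. By the minimax theorem, there is a distribution on these hypotheses under which each $x\in F$ is misclassified with probability at most $1/3$.

If $\VC(\cH)<\infty$, then the dual class $\{\{H\in\cH:x\in H\}:x\in X\}$ has VC dimension less than $2^{\VC(\cH)+1}$ \cite{Assouad}. Apply the Vapnik--Chervonenkis theorem to this class and our finitely supported distribution. We get $r$ hypotheses from its support, with $r$ independent of $\sigma$, whose frequency of containing each $x\in F$ is within $1/8$ of the true probability. Their majority agrees with $\sigma$. So $\rho$ has constant size $rn$, contradicting (ii).
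\end{proof}

Without any assumption on $\cH$, Hoeffding's inequality and a union bound over $F$ allow $r=O(\log m)$ in the last step, for samples of length at most $m$, $m\geq2$. So every class of finite Borel VC dimension has a Borel compression scheme of size $O(\log m)$.

\section{Conclusion}

For Borel rules, the regularity needed in the fundamental theorem is exactly that the finiteness of the VC dimension have a Borel witness. By Theorem~\ref{thm:main}, this condition preserves the equivalence of realizable learning, agnostic learning, and uniform convergence, together with the optimal rates. It lies strictly between the two classical hypotheses. Being contained in an image admissible Suslin VC class is sufficient but, by Theorem~\ref{thm:separation}, not necessary. Being contained in a well-behaved VC class of universally measurable sets is necessary but, by Example~\ref{ex:wo}, not sufficient.

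Our rules are improper, and we do not characterize the classes that have a proper Borel rule. Lemmas~\ref{lem:witness}, \ref{lem:um}, and~\ref{lem:rules} show that universally measurable rules correspond in the same way to universally measurable witnesses. The proof of Theorem~\ref{thm:separation}, however, depends on Borel ranks, and we leave open whether it has an analogue for universally measurable rules.

\end{document}
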